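# High-Accuracy Speed Scaling on Heterogeneous Machines: Two Types in Nearly Linear Time, Three Types as Hard as Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study minimum-energy preemptive scheduling of $n$ jobs with release dates and deadlines on machines that have different power functions. For two types of machines, we give a randomized algorithm that finds a schedule within an additive error $\varepsilon$ of the optimum in $(n+k)\log^{O(1)}(nU/\varepsilon)$ time. Here $U$ bounds the integer data, and $k$ is the number of speeds at which the two marginal power curves cross. These speeds are assumed to be given. The power functions can be any efficiently computable non-decreasing convex functions of polynomial growth that vanish at zero, and the number of machines is arbitrary. In contrast, for any three types with power functions $\beta_is^{\alpha_i}$ and distinct rational exponents, approximate linear programming with bounded variables reduces to speed scaling with only a polylogarithmic increase in size. The same holds for two such types if the power has a job-dependent coefficient. In both reductions the number of machines is part of the input.

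**Key words:** speed scaling, heterogeneous machines, energy minimization, submodular optimization, network flows, linear programming

**AMS subject classifications.** 90B35, 90C27, 90C05, 68Q25

## 1 Introduction

In the speed scaling problem (SSP) of Yao et al. [20], jobs must be processed within given time windows, and the power drawn by a machine is a convex function of its speed. For identical parallel machines, flow-based algorithms are given in [1, 3]. Shioura et al. [16] explain why flows work: the SSP is the minimization of a separable convex function over a base polyhedron. They obtain running times of $O(n^3)$ for a common power function and $O(n^4)$ for job-dependent functions, and they leave non-identical machines for future research.

Less is known for such machines. Bampis et al. [5] approximate the optimum by a configuration linear program. Albers et al. [2] give a compact linear program, and also a flow-based algorithm for power laws under a lower bound on the densities of the jobs. Platforms with two types of cores are treated by mathematical programming in [18].

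The difficulty is that marginal power curves may cross, as those of $s^2$ and $s^3$ do. One type is then preferable for slow jobs and another for fast jobs, so the machines cannot be ranked. We show that this difficulty can be overcome for two types, while for three types it makes the problem as hard as linear programming.

Formally, each job $j$ of a set $N=\{1,\dots,n\}$ has a release date $r(j)$, a deadline $d(j)$ and a volume $w(j)$. These are integers with $0\le r(j)<d(j)\le U$ and $1\le w(j)\le U$. Job $j$ is *active* during $[r(j),d(j))$, and can be processed only then. There are $m_i\ge1$ machines of type $i$. At speed $s\ge0$, such a machine does work at rate $s$ and consumes energy at rate $f_i(s)$.

Preemption and migration are allowed. A job uses at most one machine at a time, and a machine processes at most one job at a time. A schedule that completes all jobs is *$\varepsilon$-optimal* if its energy exceeds the infimum by at most $\varepsilon\in(0,1)$.

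For two types we make the following assumptions.

**(A1)** Each $f_i$ is convex and non-decreasing, with $f_i(0)=0$ and $f_i(s)\le U(1+s)^{O(1)}$.

**(A2)** We are given *crossing speeds* $0=c_0<c_1<\dots<c_k\le U$ such that $f_1-f_2$ is monotone on each of $[c_0,c_1],\dots,[c_k,\infty)$, in known alternating directions.

**(A3)** The numbers $c_\ell$ and the values of $f_i$ can be computed to any precision in time polynomial in the number of bits involved.

For example, any two fixed rational power laws satisfy these assumptions with $k\le1$. We take $U\ge k+2$. A quantity is *polynomial* if it is at most $(nU/\varepsilon)^{O(1)}$, and $\widetilde O$ hides powers of $\log(nU/\varepsilon)$.

Under (A1)–(A3), we find an $\varepsilon$-optimal schedule with $O(n)$ preemptions in $\widetilde O(n+k)$ expected time, with high probability (Theorem 3). For comparison, even for identical machines the standard network of Horn [12] can have $\Theta(n^2)$ arcs. Unlike the bounds in [16], ours is weakly polynomial.

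The algorithm rests on two structural facts. First, a problem on *identical* machines determines between which two crossing speeds each job runs. Second, if the priority order of the jobs is reversed in every second such range, the remaining problem becomes submodular.

The negative result (Theorem 4) applies to three power laws with distinct exponents, such as $s^2,s^3,s^4$. It also applies to two power laws combined with the job-dependent coefficients of [16, Remark 2]. Thus job-dependent power and two machine types can each be handled by flows, but together they express general linear programs.

Section 2 assigns the jobs to ranges of speeds. Section 3 derives the submodular functions, and Section 4 minimizes them in nearly linear time. Section 5 completes the algorithm. Section 6 contains the reductions from linear programming.

## 2 Partitioning the Jobs into Speed Bands

Sections 2–5 deal with two types. We may assume that $m_i\le n$, and we put $m=m_1+m_2$.

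We first make the power functions strongly convex. Consider a reference schedule that gives every active job $1/(2n)$ time on each type in each unit time slot. Its speeds are at most $nU$, so its energy $E_0$ is polynomial. Take any other schedule, and in each slot use it for a fraction $1-\vartheta$ of the time and the reference schedule for the rest. By convexity, we may then give each job a single speed on each type. These speeds are at most $2nU/\vartheta$, and the energy has grown by at most $\vartheta E_0$.

It follows that adding $\delta_0s^2$ to both functions, with a suitable polynomial $1/\delta_0$, raises the optimum by at most $\varepsilon/2$. It does not affect (A2). From now on we assume that this term has been added.

For a *price* $\lambda\ge0$, define
$$g_i(\lambda)=\max_{s\ge0}\,\{\lambda s-f_i(s)\},\qquad \gamma(\lambda)=g_1(\lambda)-g_2(\lambda), \tag{1}$$
and let $s_i(\lambda)$ be the maximizer. Then $g_i'=s_i$ and $s_i(0)=0$, and $s_i$ is non-decreasing and $(1/\delta_0)$-Lipschitz. Both $s_i$ and $g_i$ can be approximated by one-dimensional search.

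Put $c_{k+1}=2nU$, and choose a polynomial price $\kappa_{k+1}$ at which both speeds are at least $c_{k+1}$. Let $P$ be a polynomial integer bound on $\kappa_{k+1}+1$, on $s_i(\kappa_{k+1})+1$, and on the slopes of $f_i$ up to the latter speed. Let $\delta$ be the largest power of two not exceeding $\varepsilon/(100nUP)$.

For $1\le\ell\le k$, the function $f_1-f_2$ changes direction at $c_\ell$, so the subdifferentials of $f_1$ and $f_2$ at $c_\ell$ intersect. Hence both speeds equal $c_\ell$ at some price. Bisection on $s_1+s_2$ gives rational prices $0=\kappa_0\le\kappa_1\le\dots\le\kappa_k$ with
$$|s_i(\kappa_\ell)-c_\ell|\le\delta/4,\qquad i=1,2,\quad 0\le\ell\le k. \tag{2}$$

Put $\sigma_\ell=1$ if $f_1-f_2$ is non-increasing on the interval of (A2) that starts at $c_\ell$, and $\sigma_\ell=-1$ otherwise. In *band* $\ell$, we call type 1 *fast* and type 2 *slow* if $\sigma_\ell=1$, and the other way round if $\sigma_\ell=-1$. We have
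$$s_{\rm fast}(\lambda)-s_{\rm slow}(\lambda)=\sigma_\ell\gamma'(\lambda)\ge-\delta/4,\qquad \kappa_\ell\le\lambda\le\kappa_{\ell+1}. \tag{3}$$
Indeed, if $s_{\rm fast}<s_{\rm slow}$, then $f'_{\rm fast}>\lambda>f'_{\rm slow}$ almost everywhere between these speeds. This cannot happen inside the corresponding interval of (A2), so (3) follows from (2).

Add to $N$ a set of $m$ dummy jobs with window $[0,U)$ and volume zero. At least $m$ jobs are now active at any time, and $|N|\le3n$. Define the *target volumes* $\hat w(j)=w(j)+4\delta U$, and note that $\hat w(N)\le 2nU$.

We use the following procedure twice. It is the bisection form of the decomposition method [9, 10]; see also [11]. Its input is a family of set functions $F_v$ on $N$, indexed by the points $v$ of a finite grid. It requires that $N$ minimize the first function and that $\emptyset$ minimize the last.

**Algorithm Bisect**

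**Step 0.** Form a single class $N$, whose range is the whole grid.

**Step 1.** Do the following for each class $C$ whose range $[v',v'']$ has an interior grid point. Let $K$ be the union of the classes with higher ranges, and let $v$ be a middle point of the range. Find $Y\subseteq C$ that minimizes $F_v(K\cup Y)$. Replace $C$ by the class $Y$ with range $[v,v'']$ and the class $C\setminus Y$ with range $[v',v]$.

**Step 2.** Discard empty classes. If some range has an interior grid point, go to Step 1.

**Lemma 1** *Let $C$ be a class with range $[v',v'']$, and let $K$ be the union of the higher classes. Among the sets $X$ with $K\subseteq X\subseteq K\cup C$, the set $K\cup C$ minimizes $F_{v'}$ and the set $K$ minimizes $F_{v''}$.*

**Proof:** This holds initially. After a split, each new class inherits one of the two properties from $C$ and obtains the other from the choice of $Y$. ∎

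Let $\eta(X,t)$ be the number of jobs of $X$ active at time $t$, and let
$$\varphi(X)=\int\min\{m,\eta(X,t)\}\,dt$$
be the rank function for identical machines. Put $\bar c_0=0$ and $\bar c_{k+1}=c_{k+1}$. For other $\ell$, let $\bar c_\ell$ be a positive multiple of $\delta/8$ within $\delta/4$ of $c_\ell$.

Apply Algorithm Bisect to the functions $\bar c_\ell\varphi(X)-\hat w(X)$, $0\le\ell\le k+1$. Its requirements hold because $\varphi(X)\ge1$ for $X\ne\emptyset$. The final class with range $[\ell,\ell+1]$ is the set $B_\ell$ of *jobs of band $\ell$*. With $K_\ell=\bigcup_{h>\ell}B_h$, Lemma 1 gives, for all $Y\subseteq B_\ell$,
$$\bar c_\ell\big[\varphi(K_\ell\cup B_\ell)-\varphi(K_\ell\cup (B_\ell\setminus Y))\big]\le\hat w(Y)\le\bar c_{\ell+1}\big[\varphi(K_\ell\cup Y)-\varphi(K_\ell)\big]. \tag{4}$$

## 3 Restoring Submodularity

Given a price $\lambda_j$ for each job, the best choice at any time is to run the $m$ active jobs with the highest prices, and to give type 1 to the $m_1$ of them with the highest values of $\gamma(\lambda_j)$. In general these two orders are unrelated. Within a band, however, they are essentially equal or opposite. We therefore use a slightly perturbed value of $\gamma$ as the search parameter.

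For a real $z$, let $\lambda_\ell(z)$ be the point of $[\kappa_\ell,\kappa_{\ell+1}]$ nearest to $z$. For a real *level* $v$, define $z=z_\ell(v)$ by
$$\gamma(\lambda_\ell(z))+\sigma_\ell\delta z=v. \tag{5}$$
By (3), the function $\sigma_\ell z_\ell(v)$ is well defined, increasing and $(2/\delta)$-Lipschitz. For this $z$ and $\lambda=\lambda_\ell(z)$, put
$$a_\ell(v)=\max\{\delta,\ s_{\rm slow}(\lambda)+z-\lambda\},\qquad b_\ell(v)=s_{\rm fast}(\lambda)-s_{\rm slow}(\lambda)+\delta\ge 3\delta/4 .$$
At level $v$, a job of band $\ell$ has price $\lambda$. It runs at speed $a_\ell(v)$ on the slow type and at speed $a_\ell(v)+b_\ell(v)$ on the fast type.

We use the levels in $[-2P^2,2P^2]$ that are multiples of a small power of two $\xi\le\delta$, to be fixed in Section 5. The numbers $a_\ell(v)$ and $1/b_\ell(v)$ are rounded to multiples of $\xi$ by a fixed rule, with error at most $\xi$. We take $\xi$ so small that this changes $a_\ell$ and $b_\ell$ by at most $\delta/8$.

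A job of band $\ell$ at level $v$ is *hot* if $z_\ell(v)\ge\kappa_{\ell+1}+2\delta$, and *cold* if $z_\ell(v)\le\kappa_\ell-4\delta$. By (2), both speeds of a hot job are at least $\bar c_{\ell+1}+\delta$, and both speeds of a cold job are at most $\max\{3\delta,\bar c_\ell-\delta\}$. For any other job,
$$|\text{speed on type }i-s_i(\lambda)|\le6\delta,\qquad|\gamma(\lambda)-v|\le\delta P. \tag{6}$$

Let $\pi$ be a linear order of $N$, to be thought of as listing the jobs by decreasing level. The associated *price order* lists the bands from the highest to the lowest. Within band $\ell$ it follows $\pi$ if $\sigma_\ell=1$, and the reverse of $\pi$ otherwise.

In the *priority schedule* of $\pi$, the first $m$ active jobs in the price order run at any time. The first $m_1$ of them with respect to $\pi$ use type 1, and the others use type 2. Jobs stay active throughout their windows, regardless of the work they have received. Thus an initial segment $X$ of the price order has total running time $\varphi(X)$.

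Put $\mu=\delta^2/n$.

**Lemma 2** *Let $\emptyset\ne Y\subseteq B_\ell$. If the jobs of $Y$ are hot and come first within $B_\ell$ in the price order, the priority schedule gives them total work at least $\hat w(Y)+\mu$. If they are cold and come last within $B_\ell$, it gives them at most $\hat w(Y)-\mu$. The same holds for any schedule that gives $Y$ the same total running time.*

**Proof:** In the first case, (4) shows that the work is at least $\hat w(Y)(1+\delta/\bar c_{\ell+1})$. In the second case, it is at most $3\delta U|Y|$ if $\bar c_\ell\le4\delta$, and at most $\hat w(Y)(1-\delta/\bar c_\ell)$ otherwise. It remains to note that $\hat w(Y)\ge4\delta U|Y|$ and that all $\bar c_h$ are at most $2nU$. ∎

For $X\subseteq N$, take any order $\pi$ that starts with $X$. Let $W_v(j)$ be the work received by job $j$ in its priority schedule when all jobs use the speeds of level $v$. Define
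$$F_v(X)=\sum_\ell\frac{\sigma_\ell}{b_\ell(v)}\sum_{j\in X\cap B_\ell}\big(W_v(j)-\hat w(j)\big). \tag{7}$$

This value does not depend on the choice of $\pi$. To see this, multiply the speed of a running job by $\sigma_\ell/b_\ell$. The result is a constant of its band, plus one if the job uses type 1. At any time, $X$ alone determines the number of its running jobs in each band and the total number of its jobs on type 1.

At the top level, the bands with $\sigma_\ell=1$ are hot and the others are cold. Lemma 2, applied to the sets $X\cap B_\ell$, gives $F_v(X)\ge0=F_v(\emptyset)$. At the bottom level the roles are reversed, and Lemma 2, applied to the sets $B_\ell\setminus X$, gives $F_v(N)\le F_v(X)$. Hence Algorithm Bisect applies to (7).

To describe its subproblems, define a *tree system* on a set $C$ of jobs as follows.

- It is a collection of rooted trees. In each tree, either all leaves have depth one or all have depth two.
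- Each leaf belongs to a job, and a job has at most one leaf per tree.
- Each node $e$ has bounds $\mathrm{lo}_e(t)\le\mathrm{hi}_e(t)$, which are integer step functions of time with bounded support.
- The two bounds coincide at a root. At a leaf they form one of the ranges $[0,0]$, $[0,1]$, $[-1,0]$.

A *solution* gives each node a step function within its bounds, so that the value of an internal node is always the sum of the values of its children. The *output* $p(j)$ is the sum of the integrals of the leaves of job $j$. The *size* of the system is the number of nodes plus the total variation of all bounds.

Let $\Psi(Y)$ be the maximum of $p(Y)$ over all solutions. The outputs are boundaries of flows, so they form a base polyhedron with submodular rank function $\Psi$; see [9].

Consider a class $C$, with $K$ the union of the higher classes, and an order $\pi$ that lists the classes from the highest to the lowest. Let $C_\ell(t)$ be the set of active jobs of $C\cap B_\ell$, and let $R_\ell(t)$ be the number of them that run. Let $R^1(t)$ be the number of jobs of $C$ on type 1, and let $R^-(t)$ be the sum of $R_\ell(t)$ over the bands with $\sigma_\ell=-1$. These numbers do not depend on the order within the classes.

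For the active jobs of $C$, introduce variables $x_j(t),y_j(t)\in[0,1]$, which stand for running and for running on the fast type. Impose the constraints
$$x(C_\ell)=R_\ell,\qquad y(C_\ell)\le R_\ell,\qquad\sum_\ell\sigma_\ell\,y(C_\ell)=R^1-R^-, \tag{8}$$
and define the output of $j\in B_\ell$ by
$$p(j)=\sigma_\ell\int\Big(\frac{a_\ell}{b_\ell}\,x_j(t)+y_j(t)\Big)dt. \tag{9}$$

As in the network of Federgruen and Groenevelt [8] for uniform machines, we do not require $y_j\le x_j$. Therefore (8) is a tree system. For each band there is a tree of depth one with leaves $\sigma_\ell x_j$, whose time axis is stretched by the factor $a_\ell/b_\ell$. There is also one tree of depth two, with leaves $\sigma_\ell y_j$ grouped by band.

**Lemma 3** *Let $\tau(j)=\sigma_\ell\hat w(j)/b_\ell(v)$ for $j\in B_\ell$. Then, for all $Y\subseteq C$,*
$$F_v(K\cup Y)-F_v(K)=\Psi(Y)-\tau(Y).$$

**Proof:** Choose $\pi$ so that $Y$ comes first within $C$. Its priority schedule gives a solution of (8) for which $p(Y)-\tau(Y)$ equals the left-hand side. We show that this solution maximizes $p(Y)$ at every time $t$.

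Put $q_\ell=\min\{R_\ell,|C_\ell\cap Y|\}$ if $\sigma_\ell=1$, and $q_\ell=\min\{R_\ell,|C_\ell\setminus Y|\}$ otherwise. Let $q^+$ and $q^-$ be the sums of $q_\ell$ over the bands of the two signs. In the priority schedule, $x(C_\ell\cap Y)$ takes its largest possible value $q_\ell$ if $\sigma_\ell=1$, and its smallest possible value $R_\ell-q_\ell$ otherwise.

By (8), every solution satisfies
$$\sum_\ell\sigma_\ell\,y(C_\ell\cap Y)\le\min\{q^+,\ R^1-R^-+q^-\}.$$
In the priority schedule, the sum on the left is the number of jobs of $Y$ on type 1, minus $R^--q^-$. That number of jobs is $\min\{R^1,\ q^++R^--q^-\}$, so equality holds. ∎

In particular, each $F_v$ is submodular.

A release date or a deadline changes the status of only $O(1)$ jobs in a priority schedule. One sweep with balanced search trees therefore builds the tree systems of all current classes, together with integral solutions, in $\widetilde O(n)$ time. Their sizes and the variations of the solutions add up to $O(n)$.

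The same is true for the functions $\bar c_\ell\varphi-\hat w$ of Section 2, where each class needs just one tree of depth one. In both cases, scaling by $\xi^{-2}$ makes all breakpoints and the vector $\tau$ integral.

## 4 Optimization over Tree Systems

Written out as a static network, a tree system of size $q$ may have $\Theta(q^2)$ arcs. Following the scheme of Axiotis et al. [4], we repeatedly approximate the residual submodular function by a cut function and compute a maximum flow. To make this fast, we need a sparse approximation and a way to keep the current solution short.

We rely on the following result.

**Theorem 1 ([19])** *In a directed network with $h$ nodes and arcs and integer capacities at most $W$, an integral maximum flow and a minimum cut can be found in $h\log^{O(1)}(h+W)$ expected time.*

A *jump* of a solution is a pair consisting of a node and a time at which its value changes.

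**Lemma 4** *Let $T$ be a power of two. A solution with $h$ jumps whose values are multiples of $1/T$ can be converted into an integral solution with the same output and $O(T^{O(1)}h)$ jumps, in $\widetilde O(T^{O(1)}h)$ time. The jump times need $\log_2T$ additional bits.*

**Proof:** Suppose that all values are multiples of $2^{-i}$, where $i\ge1$. At a given time, mark the edge from a node to its parent if the value of the node is an odd multiple. Every internal node meets an even number of marked edges. Hence these edges split into paths between leaves, each of length at most four.

Maintain this decomposition during a sweep over time. When some values jump, discard the paths through the affected edges and decompose the uncovered marked edges again. This creates $O(1)$ paths per jump.

During the first half of the lifetime of a path, add $2^{-i}$ to the values on one side of its top node and subtract $2^{-i}$ on the other side. During the second half, do the opposite. All integrals are preserved, and all values become multiples of $2^{-i+1}$. The bounds are respected because they are integers. The number of jumps grows by a constant factor, and we repeat this $\log_2T$ times. ∎

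**Lemma 5** *In a tree system of size $q$, an integral solution of total variation $h$ can be converted in $\widetilde O(h+q)$ time into an integral solution with the same output and total variation $O(q)$. The jump times need no additional bits.*

**Proof:** Represent the value of each non-root node by the indicators of the events "value $\ge l$", for integer $l$. Each indicator must lie between the corresponding indicators of the two bounds. We call the jumps of the latter *barriers*; there are $O(q)$ of them.

At any time, the simultaneous jumps of the solution form an integral flow in the trees. Decompose it into unit paths, which we call *switches*. A switch consists of at most four jumps of indicators. It is *free* if it joins two leaves and none of its jumps is at a barrier of its indicator. All but $O(q)$ switches are free.

Two switches *conflict* if they contain consecutive jumps of the same indicator. Each switch has at most eight conflicts. We can therefore select $\Omega(h)-O(q)$ free switches, no two of which conflict.

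A selected switch can be shifted in either direction until one of its jumps meets a barrier or a neighboring jump of the same indicator. These neighboring jumps do not move. Hence the selected switches can be shifted independently within fixed intervals, and the solution stays feasible.

A shift transfers part of the integral of one end leaf to the other. Regard the selected switches as edges of a graph on the leaves. Any circulation of shifts in this graph preserves the output. Cancel cycles until the switches that lie strictly inside their intervals form a forest. With dynamic trees [17], this takes logarithmic time per switch.

Now at most $q$ selected switches are in the forest, and $O(q)$ are at barriers. Each of the others has met an opposite jump. Every such meeting involves at most two selected switches and removes two jumps. So the variation drops by $\Omega(h)-O(q)$, and $O(\log h)$ rounds reduce it to $O(q)$. ∎

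**Lemma 6** *Given an integral solution of variation $O(q)$ with output $p$, we can build in $\widetilde O(q)$ time a network $H$ whose nodes include the jobs. For a power of two $T=\widetilde O(1)$, it has the following properties.*

*(i) With high probability, every cut of $H$ whose source side contains exactly the jobs of a set $Y$ has capacity at least $\Psi(Y)-p(Y)$.*

*(ii) Suppose that a flow in $H$ has net outflow $\partial(j)$ at each job $j$ and is conserved elsewhere. It yields, in $\widetilde O(q)$ time, a solution with output $p+\partial/T$ that has $\widetilde O(q)$ jumps and whose values are multiples of $1/T$.*

**Proof:** We treat each tree separately and take the union of the networks. Let $\mathrm{up}_e(t)$ and $\mathrm{down}_e(t)$ be the distances from the value of node $e$ to its upper and lower bounds.

*A bound on the residual function.* For a parent $e$ of leaves, let $\alpha_e(t)$ count its leaves that belong to jobs of $Y$ and can increase. Let $\beta_e(t)$ count its leaves that belong to other jobs and can decrease. The difference of two solutions decomposes at each time into paths between leaves. Grouping these paths by their top nodes, we see that the tree contributes to $\Psi(Y)-p(Y)$ at most
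$$\int\Big[\sum_e\min\{\alpha_e,\beta_e\}+\min\Big\{\sum_e\min\{\alpha_e,\mathrm{up}_e\},\ \sum_e\min\{\beta_e,\mathrm{down}_e\}\Big\}\Big]dt. \tag{10}$$
The second term vanishes for a tree of depth one.

*Gates.* We use random concentrators; cf. [15]. Given a set $A$ of nodes and a power of two $z\le2|A|$, create a set $G(A,z)$ of $2z$ new nodes, called gates. Join each node of $A$ to $D$ independently chosen random gates by arcs of infinite capacity.

The probability that some $s\le z$ nodes of $A$ have fewer than $s$ neighbors is at most $\sum_{s\ge1}(2z|A|2^{-D})^s$. Take $D=\Theta(\log(nU/\varepsilon))$. Then, with high probability, in all our constructions every $A'\subseteq A$ has at least $\min\{|A'|,z\}$ neighbors.

Each set $G(A,z)$ is built once and shared by all its uses. For the sets denoted by $B$ below, all arcs are reversed.

*The network.* Build a segment tree on the breakpoints of the bounds and of the solution. It has $L=O(\log q)$ levels. For each leaf, split the maximal intervals during which it can increase into intervals $I$ of the segment tree. Put its job into the corresponding sets $A(e,I)$, where $e$ is the parent of the leaf. Define the sets $B(e,I)$ in the same way for decreases.

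Splitting the level sets of $\mathrm{up}_e$ similarly gives integers $u(e,J)\ge0$ with $\mathrm{up}_e(t)=\sum_{J\ni t}u(e,J)$. The sizes of all these sets and all these integers add up to $O(qL)$.

Suppose that the tree has depth two and root $o$. Take each child $e$ of $o$ and each pair of intersecting, and hence nested, intervals $I,J$ for which $\min\{|A(e,I)|,u(e,J)\}>0$. Round this minimum up to a power of two $z$. Make a fresh copy of every gate of $G(A(e,I),z)$, fed from that gate by an infinite arc, and put the copies into a set $A(o,I\cap J)$. Define the sets $B(o,\cdot)$ symmetrically, using $\mathrm{down}_e$.

Finally, take each internal node $e$, including the root, and each nested pair $I,J$ for which $\min\{|A(e,I)|,|B(e,J)|\}>0$. Round this minimum up to a power of two $z$. Create a *hub* with interval $I\cap J$. It receives an arc from every gate of $G(A(e,I),z)$ and sends an arc to every gate of $G(B(e,J),z)$. The capacity of each of these arcs is the length of $I\cap J$.

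In both steps, charge a pair to the set or integer of its smaller interval. Each is charged at most $L$ times, so $H$ has $\widetilde O(q)$ arcs.

*Property (i).* Consider a cut of finite capacity. Every node reachable from $Y$ by infinite arcs is on its source side. Every node that reaches a job outside $Y$ by such arcs is on its sink side.

Suppose that $A(e,I)$ has $a$ nodes on the source side and $B(e,J)$ has $b$ nodes on the sink side. By the property of the gates, their hub contributes at least $\min\{a,b\}$ times the length of $I\cap J$. Likewise, at least $\min\{|A(e,I)\cap Y|,u(e,J)\}$ of the copies made for a pair $I,J$ are on the source side, and symmetrically for the sets $B$.

Now apply the inequality $\sum_{I,J}\min\{a_I,b_J\}\ge\min\{\sum_Ia_I,\sum_Jb_J\}$ to the intervals that contain a given time $t$. It shows that the capacity of the cut is at least (10).

*Property (ii).* Decompose the flow into $\widetilde O(q)$ paths of constant length. Each leads from a job through one hub to a job.

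At each hub, lay out the flows on its incoming arcs as time segments within its interval, by the wrap-around rule of McNaughton [14]. Do the same for its outgoing arcs. At any time, each arc is used at most once, and equally many incoming and outgoing arcs are in use.

Divide the segments of each arc among the paths through it. During the segments of an incoming arc, increase by $1/T$ the leaf at which the path starts. During those of an outgoing arc, decrease by $1/T$ the leaf at which the path ends. The changes caused by a hub of node $e$ cancel at $e$, so the roots keep their values.

A leaf is increased only at times when it can increase. At such a time $t$, it reaches at most $LD+(LD)^2$ arcs of hubs whose intervals contain $t$. For a middle node $e$, at most $4L\,\mathrm{up}_e(t)$ of its copies lie in sets whose intervals contain $t$, and each copy reaches at most $LD$ such arcs. Decreases are symmetric. Hence all bounds hold if $T\ge4L^2D^2$. ∎

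We now combine the three lemmas. For a solution with output $p$, let $\operatorname{def}(p)=\sum_j(\tau(j)-p(j))^+$, and define
$$\operatorname{gap}(p)=\operatorname{def}(p)+\min_Y\{\Psi(Y)-\tau(Y)\}.$$
The gap is non-negative, since $\operatorname{def}(p)\ge\tau(Y)-p(Y)\ge\tau(Y)-\Psi(Y)$ for all $Y$.

Add to $H$ a source, with an arc of capacity $(\tau(j)-p(j))^+$ to each job $j$. Add also a sink, with an arc of capacity $(p(j)-\tau(j))^+$ from each job $j$. Let $\Phi$ be the maximum flow value, and let $Y$ be the set of jobs on the source side of a minimum cut. By Lemma 6(i),
$$\Phi\ge\operatorname{def}(p)+\Psi(Y)-\tau(Y)\ge\operatorname{gap}(p). \tag{11}$$

Lemmas 6(ii), 4 and 5 give a new integral solution of variation $O(q)$ whose gap is smaller by $\Phi/T$. So each iteration multiplies the gap by at most $1-1/T$. Since the new gap is non-negative, we also have $\Phi\le T\operatorname{gap}(p)$.

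After $\widetilde O(1)$ iterations, the gap is less than $1/T$. Then (11) shows that $\Psi(Y)-\tau(Y)$ is less than one above its minimum. Since this function is integer-valued, $Y$ is a minimizer. All numbers have $\widetilde O(1)$ bits throughout. We have proved the following.

**Theorem 2** *Suppose that a tree system of size at most $q$ is given with an integral solution of variation at most $q$, and that all breakpoints and all entries of $\tau$ are polynomially bounded integers. In $\widetilde O(q)$ expected time we can find, with high probability, a minimizer of $\Psi-\tau$ and an integral solution of variation $O(q)$ whose gap is at most one.*

## 5 Solving SSP on Two Types of Machines

**Algorithm Two-Types**

**Step 1.** Find the bands $B_\ell$ as in Section 2.

**Step 2.** Apply Algorithm Bisect to the functions (7). Give level $v$ to all jobs of a final class with range $[v,v+\xi]$.

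**Step 3.** For each final class, use Theorem 2 to find an integral solution of (8) at its level.

**Step 4.** Convert these solutions into a schedule, as described below. Remove the dummy jobs and any excess work.

We first fix $\xi$. The unrounded functions $a_\ell$ and $1/b_\ell$ have polynomial bounds and Lipschitz constants on the range of levels. Hence $|F_v(X)-F_{v+\xi}(X)|\le Q\xi$ for a polynomial $Q$ that does not depend on $\xi$.

For a final class $C$, Lemmas 1 and 3 now give
$$\Psi(C)\le\tau(C),\qquad \Psi(Y)-\tau(Y)\ge-2Q\xi\quad(Y\subseteq C).$$
The solution found in Step 3 has gap at most $\xi^2$ in the original units, and $p(C)=\Psi(C)$. Therefore $\|p-\tau\|_1\le(4Q+2)\xi$.

Put $W(j)=\int(a_\ell x_j+b_\ell y_j)\,dt$ for $j\in B_\ell$. By (9), we can choose $\xi$, with $1/\xi$ polynomial, so that
$$\sum_{j\in N}|W(j)-\hat w(j)|<\mu. \tag{12}$$

Step 4 works as follows. Call the intersection of a class and a band a *group*. All its jobs have the same speeds $a$ and $a+b$. By (8), at any time a group has at least as many jobs in state $(x_j,y_j)=(1,0)$ as in state $(0,1)$. Match each job of the latter kind to one of the former kind, and maintain this matching with $O(1)$ changes per change of state.

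During its lifetime, a matched pair shares one fast machine. The job in state $(1,0)$ uses it for a fraction $a/(a+b)$ of the time, and its partner uses it for the rest. An unmatched job runs on a fast machine in state $(1,1)$, runs on a slow machine in state $(1,0)$, and waits in state $(0,0)$.

Every job $j$ then receives work $W(j)$. At any time, each group occupies $R_\ell$ machines and each class occupies $R^1$ machines of type 1, exactly as in the priority schedule. So the schedule uses $m_i$ machines of type $i$. A job keeps its machine until its status changes, which gives $O(n)$ preemptions. By (12), all jobs are completed.

**Lemma 7** *For the modified power functions of Section 2, the resulting schedule is $(\varepsilon/2)$-optimal.*

**Proof:** The hot jobs of a band form a union of its first groups in the price order, and its cold jobs form a union of its last groups. By Lemma 2 and (12), there are no such jobs. Thus (6) holds for every job $j$, with its price $\lambda_j$ and level $v_j$.

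Let $\Gamma(t)$ be the maximum of $\sum_jg_{i(j)}(\lambda_j)$ over all assignments of active jobs to machines at time $t$, where $i(j)$ is the type assigned to $j$. By (1), every feasible schedule has energy at least
$$\sum_j\lambda_jw(j)-\int_0^U\Gamma(t)\,dt. \tag{13}$$

Fix a time $t$. Since our schedule has the same counts as the priority schedule, its running jobs are $m$ active jobs with the highest prices. For the same reason, there is a number $v^*$ such that $v_j\ge v^*$ for the jobs on type 1 and $v_j\le v^*$ for the jobs on type 2.

The function $\bar g(\lambda)=\max\{g_1(\lambda)-v^*,\ g_2(\lambda)\}$ is non-decreasing. Since $g_i\ge0$, some best assignment uses all machines. It follows that
$$\Gamma(t)\le m_1v^*+\sum_{j\text{ running}}\bar g(\lambda_j).$$
By (6), the value of our assignment is within $m\delta P$ of the right-hand side.

Also by (6), the speed $s$ of a job $j$ on type $i$ satisfies $f_i(s)\le\lambda_js-g_i(\lambda_j)+12\delta P$. Hence our energy is at most
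$$\sum_j\lambda_jW(j)-\int_0^U\Gamma(t)\,dt+13mU\delta P.$$
Since $W(j)\le w(j)+5\delta U$, $|N|\le3n$ and $m\le2n$, this exceeds (13) by at most $41nUP\delta<\varepsilon/2$. ∎

Each call of Algorithm Bisect has $\widetilde O(1)$ rounds, and the tree systems of one round have total size $O(n)$. Theorem 2 and Lemma 7 therefore give our first main result.

**Theorem 3** *Under (A1)–(A3), for any numbers of machines of two types, an $\varepsilon$-optimal schedule with $O(n)$ preemptions can be found with high probability in $(n+k)\log^{O(1)}(nU/\varepsilon)$ expected time.*

**Remark 1** *Theorem 1 is taken from a recent preprint, and we use it only as a subroutine. With the maximum flow algorithm of [6] in its place, the running time in Theorem 3 grows by a factor of $n^{o(1)}$.*

## 6 Reduction of Linear Programming to SSP

We consider the following form of linear programming.

**Problem LP.** An integer system $Ax=b$ with entries of absolute value at most $U$ is known to have a solution with $0\le x\le1$. Find $x$ with $0\le x\le1$ and $\|Ax-b\|_\infty\le\varepsilon$.

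Approximate optimization over a linear program with bounded variables reduces to this form by scaling, slack variables and binary search. Let $\nu$ be the total number of rows, columns and non-zero entries of $A$. In this section, "polynomial" and $\widetilde O$ refer to $\nu U/\varepsilon$. Our notion of hardness is the one used for two-commodity flows by Ding et al. [7], who sharpened a reduction of Itai [13].

We treat two machine environments together. In both, the $\beta_i>0$ and the pairwise distinct $\alpha_i>1$ are fixed rational numbers.

**(E1)** There are three types, with $f_i(s)=\beta_is^{\alpha_i}$.

**(E2)** There are two types, and job $j$ draws power $a(j)\beta_is^{\alpha_i}$ on type $i$.

In (E2) we regard waiting as processing on a fictitious type 3, for which $s_3=g_3=0$. The functions $g_1$ and $g_2$ of (1) then depend on the coefficient of the job.

The reduction is built on a cyclic tie among the three types.

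**Lemma 8** *There exist $u\in\mathbb R^3$ and three kinds of jobs $ih\in\{12,23,31\}$, with prices $\theta_{ih}>0$ and, in (E2), rational coefficients, such that the following holds. For kind $ih$, the maximum of $g_l(\theta_{ih})-u_l$ over the types $l$ is attained exactly by $i$ and $h$, and $s_i(\theta_{ih})\ne s_h(\theta_{ih})$.*

**Proof:** For a real type, $g_i$ is a positive multiple of $\lambda^{e_i}$, where $e_i=\alpha_i/(\alpha_i-1)$. Number the real types by decreasing $e_i$.

In (E1), put $X=g_2-g_1$ and $Y=g_3-g_1$. Each of $X$, $Y$ and $Y-X$ has a positive derivative for small $\lambda>0$ and exactly one positive zero, which is simple. Denote these zeros by $\lambda_X$, $\lambda_Y$ and $\lambda_0$. With $u_1=0$, we need
$$X=u_2,\ Y<u_3\ \text{ at }\theta_{12};\qquad Y-X=u_3-u_2,\ X>u_2\ \text{ at }\theta_{23};\qquad Y=u_3,\ X<u_2\ \text{ at }\theta_{31}.$$
Let $\eta>0$ be a small rational number.

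If $\lambda_X<\lambda_Y$, take $\theta_{12}=\eta$, $\theta_{23}=2\eta$, $u_2=X(\eta)$ and $u_3=u_2+(Y-X)(2\eta)$. The conditions at $\theta_{12}$ and $\theta_{23}$ hold by monotonicity. Let $\theta_{31}$ be the solution of $Y=u_3$ near $\lambda_Y$. There $X<0<u_2$.

If $\lambda_X\ge\lambda_Y$, take $\theta_{31}=\eta$, $u_3=Y(\eta)$ and $u_2=2X(\eta)$, so that $u_2=o(u_3)$ as $\eta\to0$. Let $\theta_{12}$ be the solution of $X=u_2$ near $\lambda_X$. There $Y\le O(u_2)<u_3$. Let $\theta_{23}$ be the solution of $Y-X=u_3-u_2$ near $\lambda_0$. Since $\lambda_0\le\lambda_Y\le\lambda_X$ and $\theta_{23}\le\lambda_0-\Omega(u_3)$, we have $X(\theta_{23})=\Omega(u_3)>u_2$.

In both cases, each tie occurs near the origin or near a simple zero of the relevant difference. Hence the two speeds differ.

In (E2), $g_i$ is proportional to $a^{1-e_i}\lambda^{e_i}$. Since $e_1\ne e_2$, the pair $(g_1,g_2)$ takes all positive values as $a$ and $\lambda$ vary. Take $u=(2,1,0)$, and choose the values $(3,2)$, $(1,1)$ and $(2,\frac12)$ for the kinds $12$, $23$ and $31$, respectively. The tied speeds differ because $s_i=e_ig_i/\lambda$ for the real types. Consequently, the ties persist at nearby prices when the three coefficients are replaced by close rational numbers. ∎

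Three jobs, one of each kind, can share three machines of different types in two equally good ways. The time split between these two assignments will represent a variable, and the volume of a job will impose an equation. We must prevent unwanted ties, and we must keep the number of auxiliary jobs small. The following normal form serves both purposes.

**Lemma 9** *Problem LP reduces in $\widetilde O(\nu)$ time, with polynomial amplification of errors, to a system of $\widetilde O(\nu)$ rows and columns, with variables in $[0,1]$ and coefficients in $\{0,1\}$, that has the following properties.*

*(i) Each row has a kind in $\{12,23,31\}$, and each column meets exactly one row of each kind. Each row is either an equation or* free*. A free row meets one column and imposes no constraint.*

*(ii) The rows have polynomially bounded integer* offsets*, which are distinct within each kind and positive for kind $12$. The three offsets of any column add up to zero.*

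*(iii) The list of columns splits into $\widetilde O(1)$ consecutive* passes*, within each of which all three offsets are monotone.*

**Proof:** *Unit coefficients.* Let $2^R$ be the least power of two that exceeds $U$. For each variable $x$, introduce variables $x^{(0)}=x,x^{(1)},\dots,x^{(R)}$ and their complements, with the equations
$$x^{(l)}+\bar x^{(l)}=1,\qquad x^{(l+1)}+x^{(l+1)}+\bar x^{(l)}=1 .$$
Divide the original equations by $2^R$ and expand their coefficients in binary. Every equation now prescribes a sum of occurrences of variables.

Replace the occurrences of each variable by separate variables $y_1,\dots,y_h$, linked cyclically by the equations $y_l+(1-y_{l+1})=1$. We obtain $V=\widetilde O(\nu)$ variables. Each occurs once as the literal $1-y$ and twice as the literal $y$.

*Routing.* We connect the literals to their equations by a radix sort. Each equation row receives a positive integer index. Write $\mathsf A_i$, $\mathsf B_i$ and $\mathsf C_i$ for the rows with index $i$ of the kinds $12$, $23$ and $31$. An *edge* between two rows of different kinds is a column that meets them and a new free row of the third kind. Except for the final rows below, every equation row says that its two columns add up to one.

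The $i$-th variable is a column that meets $\mathsf A_i$, $\mathsf B_i$ and $\mathsf C_i$. Add the edges $\mathsf B_i\mathsf A_{V+i}$ and $\mathsf C_i\mathsf A_{2V+i}$. The rows $\mathsf A_1,\dots,\mathsf A_{3V}$ form layer 0. Each still lacks its second column, and these columns must take the values of the $3V$ literals.

Sort the literals by the numbers of their equations, using an even number $O(\log V)$ of stable binary partitions. For each partition, create a layer of $3V$ rows with new increasing indices, alternately of kinds $23$ and $12$. For each literal, join its position in the previous layer to its new position by an edge.

Finally, create one row of kind $23$ for each equation, with its right-hand side and with new increasing indices. Join it by edges to the positions of its literals in the last layer. Each layer complements the values, so these last edges carry the literals themselves. The new system is therefore equivalent to the old one, and errors are amplified only polynomially.

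*Offsets.* Let $Z$ be three times the largest index. Give $\mathsf A_i$, $\mathsf B_i$ and $\mathsf C_i$ the offsets $i$, $Zi$ and $-Zi-i$. Give the free row of an edge $\mathsf A_i\mathsf B_j$ the offset $-Zj-i$, and that of an edge $\mathsf A_i\mathsf C_j$ the offset $Zj+j-i$. Every edge has $i\ne j$, and no two edges have the same ends. This proves (ii).

For (iii), use one pass for the variables, two for the edges into layer 0, two for each stable partition, and one for the final edges. In each pass of edges, $i$ increases and $j$ does not decrease. For the edges $\mathsf A_i\mathsf C_j$, the difference $j-i$ is constant. Hence all offsets are monotone. ∎

We now construct the scheduling instance. Suppose that the system of Lemma 9 has $J$ rows and $G$ columns. Take $J$ machines of each type. Column $c$ is represented by the time slot $[c-1,c)$.

Each row becomes a job of its kind. Its window is $[-1,G)$ for an equation and $[-H,G)$ for a free row, where $H$ is a large integer.

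Let $O^*$ exceed all absolute values of offsets by one, and put $\rho=\rho_0/O^*$ for a small constant $\rho_0$. A row job $j$ of kind $ih$ with offset $o_j$ receives the price $\lambda_j$ near $\theta_{ih}$ at which
$$g_i(\lambda_j)-g_h(\lambda_j)=u_i-u_h+\rho\,o_j .$$
We call $s_l(\lambda_j)$ its *nominal speed* on type $l$.

At time $t\ge0$, let $(o_{12},o_{23},o_{31})$ be the offsets of the current column. For $t<0$, use $(0,-O^*,O^*)$ instead. These offsets add up to zero, so there is a vector $u(t)$ close to $u$ with
$$u_i(t)-u_h(t)=u_i-u_h+\rho\,o_{ih}\qquad\text{for all three kinds }ih.$$

A job *prefers* the types $l$ that maximize $g_l(\lambda_j)-u_l(t)$. Its *regret* on a type is the amount by which that type falls short of the maximum. By Lemma 8, a row job of kind $ih$ prefers $i$ if $o_j>o_{ih}$, and prefers $h$ if $o_j<o_{ih}$. Only the three jobs of the current column are indifferent, and every positive regret is at least $\rho$. Before time 0, all row jobs prefer type 1 or type 2.

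Let $n_i(t)$ be the number of active row jobs that prefer only type $i$, plus one if $t\ge0$. We occupy the other $J-n_i(t)$ machines of type $i$ by *fillers*. For each integer $l\ge1$ and each maximal interval on which $J-n_i(t)\ge l$, create a filler with this window.

By Lemma 8, the fillers of type $i$ can be given a fixed kind and price for which they always prefer $i$ by a constant margin, provided that $\rho_0$ is small. The volume of a filler is the length of its window times its nominal speed. In (E2), the fillers of type 3 have volume zero and appear only in the analysis.

Exactly $3J$ jobs are now active at any time. A row job changes its preference $O(1)$ times per pass. Hence the functions $n_i$ have total variation $\widetilde O(J)$, and there are $\widetilde O(J)$ fillers.

For $y\in[0,1]^G$, define the *nominal schedule*, in which all jobs run on preferred types at nominal speeds. In slot $c$, the three indifferent jobs, of kinds $12,23,31$, use the types $1,2,3$ for time $y_c$ and the types $2,3,1$ for the remaining time. A row job $j$ of kind $ih$ then receives work
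$$W^0(j)+\big(s_i(\lambda_j)-s_h(\lambda_j)\big)\sum_{c\text{ meets }j}y_c, \tag{14}$$
where $W^0(j)$ does not depend on $y$. All values $W^0(j)$ can be found after sorting the offsets of the columns.

Define $w(j)$ by substituting the right-hand side of row $j$ for the sum in (14); for a free row, substitute zero. Round the volumes of all real jobs to multiples of $1/H$. They are positive, since every row job runs on a real machine during $[-1,0)$.

**Lemma 10** *Suppose that the system of Lemma 9 is feasible, and let $\zeta\in(0,1)$. For a suitable $H=\widetilde O(J/\zeta)$, every $\zeta$-optimal schedule yields a vector $y\in[0,1]^G$ that violates each equation by $O(\sqrt{\zeta G}+\zeta/\rho)$.*

**Proof:** In any schedule, place the waiting jobs on the unused machines at speed zero. Then every active job occupies a machine and all machines are occupied. Define the *loss* of job $j$ at speed $s$ on type $i$ as $f_i(s)+g_i(\lambda_j)-\lambda_js\ge0$, using the power function of that job.

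Summing over the jobs and integrating, we obtain
$$\text{energy}=E^*+\sum_j\int(\text{loss of }j+\text{regret of }j)\,dt, \tag{15}$$
where the constant
$$E^*=\sum_j\lambda_jw(j)-\int\Big(J\sum_iu_i(t)+\sum_{j\text{ active}}\max_l\{g_l(\lambda_j)-u_l(t)\}\Big)dt$$
does not depend on the schedule.

All prices lie in a fixed compact subset of $(0,\infty)$. Therefore, on a real machine, a deviation $\Delta$ from the nominal speed causes a loss of $\Omega(\min\{\Delta^2,|\Delta|\})$. For small $\Delta$, the loss is $O(\Delta^2)$.

Take the nominal schedule of a feasible vector $y$. The work of a free job differs from its volume by $O(1)$, which can be corrected by a speed change of $O(1/H)$ during $[-H,0)$. Any other job has only a rounding error. It can be corrected by a speed change of $O(1/H)$ during one time unit. By (15), the optimum is at most $E^*+\widetilde O(J/H)$, which is at most $E^*+\zeta$ for a suitable $H$.

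Now take a $\zeta$-optimal schedule. Its total loss and regret is at most $2\zeta$. Call a time *bad* if some job has positive regret or has speed zero on a real machine. The bad times have measure $O(\zeta/\rho)$.

At any other time, the jobs with strict preferences are on their preferred types. In slot $c$, this leaves one machine of each type for the three indifferent jobs, so they use one of the two assignments above. Let $y_c$ be the time for which the indifferent job of kind $12$ runs on type 1 in this slot.

For the job of an equation, the work at nominal speeds differs from (14) by $O(\zeta/\rho)$. By the Cauchy–Schwarz inequality, the deviations of its speed change its work by $O(\sqrt{\zeta G})$. The actual work is $w(j)$, and $|s_i(\lambda_j)-s_h(\lambda_j)|$ is bounded away from zero. This proves the claim. ∎

Since $G$ and $1/\rho$ are polynomial, a polynomial $1/\zeta$ gives the accuracy required in Problem LP. Multiplying all times and volumes by $H$ makes the data integral and multiplies all energies by $H$. We have proved our second main result.

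**Theorem 4** *Fix an environment (E1), or an environment (E2) together with three suitable values for the coefficients $a(j)$. Problem LP reduces in $\widetilde O(\nu)$ time to finding a $\zeta$-optimal schedule for one instance of the SSP. This instance has $\widetilde O(\nu)$ jobs and machines, and its integer data and $1/\zeta$ are polynomially bounded. The solution of Problem LP is recovered in time nearly linear in $\nu$ and in the length of the schedule.*

*In particular, for any $c\ge1$, an algorithm for either environment that outputs $\varepsilon$-optimal schedules in $\widetilde O(n^c)$ time would solve Problem LP in $\widetilde O(\nu^c)$ time.*

## 7 Conclusions

The submodular approach to speed scaling extends to two types of machines, even when their power curves cross. It then gives $\varepsilon$-optimal schedules in nearly linear time, under assumptions (A1)–(A3). Such a running time for three power laws with distinct exponents, or for two with job-dependent coefficients, would give a nearly linear algorithm for high-accuracy linear programming with bounded variables.

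Several questions remain open. Our algorithm is randomized and weakly polynomial, its polylogarithmic factors are large, and it does not handle upper bounds on the speeds. Our reductions use many machines of each type. They do not exclude a nearly linear algorithm for a fixed number of machines with arbitrary power functions.

## References

[1] S. Albers, A. Antoniadis and G. Greiner, *On multi-processor speed scaling with migration*, J. Comput. System Sci., 81 (2015), pp. 1194–1209.

[2] S. Albers, E. Bampis, D. Letsios, G. Lucarelli and R. Stotz, *Scheduling on power-heterogeneous processors*, Inform. and Comput., 257 (2017), pp. 22–33.

[3] E. Angel, E. Bampis, F. Kacem and D. Letsios, *Speed scaling on parallel processors with migration*, in Proceedings of Euro-Par 2012, LNCS 7484, pp. 128–140.

[4] K. Axiotis, A. Karczmarz, A. Mukherjee, P. Sankowski and A. Vladu, *Decomposable submodular function minimization via maximum flow*, in Proceedings of ICML 2021; arXiv:2103.03868.

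[5] E. Bampis, A. Kononov, D. Letsios, G. Lucarelli and M. Sviridenko, *Energy efficient scheduling and routing via randomized rounding*, arXiv:1403.4991 (2014).

[6] J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva and A. Sidford, *A deterministic almost-linear time algorithm for minimum-cost flow*, in Proceedings of FOCS 2023.

[7] M. Ding, R. Kyng and P. Zhang, *Two-commodity flow is as hard as linear programming*, in Proceedings of ICALP 2022.

[8] A. Federgruen and H. Groenevelt, *Preemptive scheduling of uniform machines by ordinary network flow techniques*, Manag. Sci., 32 (1986), pp. 341–349.

[9] S. Fujishige, *Submodular Functions and Optimization*, 2nd ed., Ann. Discrete Math., 58, Elsevier, Amsterdam, 2005.

[10] H. Groenevelt, *Two algorithms for maximizing a separable concave function over a polymatroid feasible region*, European J. Oper. Res., 54 (1991), pp. 227–236.

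[11] D. S. Hochbaum, *An efficient algorithm for image segmentation, Markov random fields and related problems*, J. ACM, 48 (2001), pp. 686–701.

[12] W. Horn, *Some simple scheduling algorithms*, Naval Res. Logist. Quart., 21 (1974), pp. 177–185.

[13] A. Itai, *Two-commodity flow*, J. ACM, 25 (1978), pp. 596–611.

[14] R. McNaughton, *Scheduling with deadlines and loss functions*, Manag. Sci., 6 (1959), pp. 1–12.

[15] M. S. Pinsker, *On the complexity of a concentrator*, in Proceedings of the 7th International Teletraffic Congress, 1973.

[16] A. Shioura, N. V. Shakhlevich and V. A. Strusevich, *Machine speed scaling by adapting methods for convex optimization with submodular constraints*, Discussion Paper 2015-08, Department of Social Engineering, Tokyo Institute of Technology, 2015.

[17] D. D. Sleator and R. E. Tarjan, *A data structure for dynamic trees*, J. Comput. System Sci., 26 (1983), pp. 362–391.

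[18] M. Thammawichai and E. C. Kerrigan, *Energy-efficient real-time scheduling for two-type heterogeneous multiprocessors*, arXiv:1607.07763 (2016).

[19] A. Wice, *Maximum flow and minimum-cost flow in near-linear time*, arXiv:2612.21496 (2026).

[20] F. F. Yao, A. J. Demers and S. Shenker, *A scheduling model for reduced CPU energy*, in Proceedings of FOCS 1995, pp. 374–382.
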